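# How Far Can Mediation Go? Tight Revenue Bounds for Pricing Complementary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulkarni, Shahkar and Mehta showed that a platform can compute the best equilibrium of a market for complementary data, and recommended that platforms mediate pricing. We determine how much revenue mediation can guarantee in their model, with $m\ge 2$ sellers and $n$ homogeneous Leontief buyers who have positive utility thresholds. Price advice alone guarantees little: in some markets every correlated equilibrium earns at most an $m^{-(n-1)}+\epsilon$ fraction of the monopoly revenue. Suppose instead that sellers can voluntarily commit to a lottery over prices, as in a coarse correlated equilibrium. We show that the best possible guarantee on expected revenue is then exactly the fraction
$$\varphi_m=\prod_{i\ge1}\bigl(1-(1-1/m)^i\bigr),$$
which does not depend on the number of buyers. For two sellers it is $0.2887\ldots$. A lottery meeting the guarantee is computable in polynomial time, and an explicit family of markets shows that the constant cannot be improved. At the cost of a factor polynomial in $m$, the guarantee holds in every draw, and no buyer or seller is ever worse off than in the best equilibrium. The main proof rests on a sharp inequality for products along a random walk of deviations.

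## 1. Introduction

A learning task often needs data from several owners at once. Each owner then controls an indispensable input, and when she raises her price she ignores the sales that the other owners lose. Prices can end up so high that sellers and buyers would all gain from lowering them. This effect goes back to Cournot (1838).

Kulkarni et al. (2026) model such a data market as a pricing game. For homogeneous Leontief buyers with positive thresholds, they prove that an equilibrium with trade exists. They also compute an equilibrium that is best among all pure equilibria for revenue, welfare and participation. Since decentralized dynamics can miss it, they recommend that a platform mediate.

The best equilibrium can still be poor, and a mediator need not announce a single price vector. To illustrate, take two sellers of indivisible datasets and six buyers who need both. Five buyers have budget \$2 and one has budget \$10. The prices $(1,1)$ serve everyone and earn \$12. They are unstable, since a seller earns \$9 instead of \$6 by charging \$9. The best equilibrium is $(5,5)$, which serves one buyer and earns \$10.

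Now let the platform offer to set the prices, drawing $(1,1)$ with probability $5/8$ and $(5,5)$ otherwise. A seller who accepts expects \$45/8. A seller who declines must post a price without seeing the draw. Her candidate prices \$1, \$5 and \$9 earn \$33/8, \$5 and \$45/8. So both sellers are willing to accept, and in either draw nobody is worse off than in the best equilibrium. This raises the question we study:

> *What fraction of the monopoly revenue can a platform guarantee, if it may randomize prices but cannot force any seller to cooperate?*

### 1.1. Model and Contributions

All our results on data markets concern $m\ge2$ sellers and $n$ budget-constrained buyers. The buyers have the same Leontief proportions and strictly positive utility thresholds. Prices are linear and equal for all buyers, and sellers maximize expected revenue. The benchmark $\mathrm{OPT}$ is the *monopoly revenue*, the largest total revenue of any price vector.

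**Equilibrium.** We compare two forms of mediation. Under *advice*, each seller privately sees a recommended price and may then ignore it. The stable outcomes are the correlated equilibria, which include all pure and mixed Nash equilibria. Under *commitment*, each seller chooses before the draw whether to delegate her price or post her own. The stable outcomes are the coarse correlated equilibria.

**Guarantees with commitment.**

- A coarse correlated equilibrium with expected revenue at least $\varphi_m\cdot\mathrm{OPT}$ always exists and is computable in polynomial time. It pays all sellers equally in every draw (Theorem 3.3).
- No larger constant is possible, even with indivisible datasets and arbitrary asymmetric lotteries (Theorem 3.4). We have $\varphi_2\approx0.289$, $\varphi_3\approx0.069$ and $\varphi_m=e^{-(\pi^2/6+o(1))m}$. The same two theorems give the exact constant for $\alpha$-approximate equilibria, for every $\alpha\ge1$.
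- Another coarse correlated equilibrium, also computable in polynomial time, earns $\Omega(\varphi_m/m^9)\cdot\mathrm{OPT}$ in every draw. Each draw leaves every buyer and every seller at least as well off as in the best equilibrium (Theorem 3.5).

**Limits of advice.**

- The worst-case guarantee of correlated equilibria is exactly $m^{-(n-1)}$. With indivisible datasets it is $n^{-(1-1/m)}$, up to a factor $O(\log^2n)$. Pure equilibria already achieve both fractions (Theorem 4.1 and Claim 4.2).

**Techniques.** Linear programming duality turns a limit on revenue into a single random deviation price. Applying this deviation repeatedly, and re-splitting the total price equally after each step, gives a random walk. The gap to the monopoly revenue is controlled by the expected product of the deviator's revenue shares along the walk. We express this product as the probability that some exponential clocks ring in nearly sorted order. A comparison of clocks then shows that a deterministic deviation is the worst case, and the equality case tells us which market is extremal.

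**Implications.** For a fixed number of sellers, commitment can raise revenue by a factor exponential in $n$ over every form of advice. For a large number of sellers, a loss exponential in $m$ remains in the worst case, even if the stability requirement is relaxed by a constant factor.

**Other Related Work.** The closest quantitative result is due to Babaioff et al. (2017). For two sellers of perfect complements, they show that the best pure equilibrium loses a factor $O(\min\{2^n,\sqrt D\})$ against a monopolist, and that these bounds are tight. Here $n$ counts demand levels and $D$ is the ratio of the largest to the smallest positive demand. Section 4 shows that losses of this kind persist under correlated equilibria, while Section 3 reduces the two-seller loss to $1/\varphi_2<3.47$. Our random walk is a randomized relative of their symmetrized best-response dynamics. For substitutable data, Chaudhury et al. (2026) study approximate pure equilibria.

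Correlated and coarse correlated equilibria are due to Aumann (1974) and Moulin & Vial (1978). Ashlagi et al. (2008) study the value of correlation in general games. It is known that coarse correlation can improve on Nash equilibrium in duopolies and quadratic games (Gérard-Varet & Moulin, 1978; Moulin et al., 2014). No-regret outcomes of oligopolies are studied by Nadav & Piliouras (2010) and Maiti et al. (2026). In a first-price auction with $m$ identical bidders, Feldman et al. (2016) show that the largest share of the value that bidders can retain in a coarse equilibrium is $me^{1-m}$. We know of no earlier tight bound of this kind for perfect complements with arbitrary demand.

The use of duality for correlated equilibria follows Hart & Schmeidler (1989) and Nau & McCardle (1990). Our comparison of clocks uses the star ordering from reliability theory (Barlow & Proschan, 1975).

## 2. Notation and Preliminaries

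Buyer $i\in[n]$ has budget $b_i>0$ and threshold $\tau_i\in(0,1]$. All buyers need the datasets in proportions $w_1,\dots,w_m>0$, with $\max_jw_j=1$. If seller $j$ posts the price $p_j$, we work with $q_j=w_jp_j$ and call it her price. The *total price* is $W=\sum_jq_j$.

**Demand and revenue.** Buyer $i$ is *active* if $W\le b_i/\tau_i$. She then buys a fraction $w_j\min\{1,b_i/W\}$ of each dataset $j$, where the minimum is $1$ if $W=0$. Otherwise she buys nothing. Her utility is thus a nonincreasing function of $W$. Define
$$D(W)=\sum_{i:\,W\le b_i/\tau_i}\min\{1,b_i/W\},\qquad T(W)=W D(W)=\sum_{i:\,W\le b_i/\tau_i}\min\{W,b_i\}.$$
The demand $D$ is nonincreasing. Seller $j$ earns $q_jD(W)$, the total revenue is $T(W)$, and $\mathrm{OPT}=\max_WT(W)$. A market is *integral* if all $w_j=1$ and all $\tau_i=1$, which models indivisible datasets. In that case $D(W)=|\{i:b_i\ge W\}|$. Statements about running time assume rational input.

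**States.** Following Kulkarni et al. (2026), the *states* are the elements of $\Theta=\{b_i/\tau_i:i\in[n]\}$. The CONSTPROD prices at state $\theta$ are $q_1=\dots=q_m=\theta/m$. For $0<W\le\max\Theta$, let $W^+$ be the smallest state that is at least $W$. The same buyers are active at $W$ and at $W^+$, so
$$T(W)\le T(W^+).\tag{1}$$
In particular, $\mathrm{OPT}$ is attained at a state.

By Theorems 3.6 and 3.9 of Kulkarni et al. (2026), there is a state $\theta^*$ whose CONSTPROD prices form a pure Nash equilibrium that maximizes revenue, welfare and participation among pure equilibria. We call these prices the *best equilibrium*.

**Mediated equilibria.** Let $\alpha\ge1$. A distribution over $\mathbf q\in\mathbb R_+^m$ is an *$\alpha$-approximate coarse correlated equilibrium* ($\alpha$-CCE) if, for every seller $j$ and every $x\ge0$,
$$\mathbb E[x\,D(x+W-q_j)]\le\alpha\,\mathbb E[q_jD(W)].\tag{2}$$
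A CCE is a $1$-CCE. The distribution is a *correlated equilibrium* (CE) if (2) holds with $\alpha=1$ whenever $x$ is replaced by a nonnegative measurable function of $q_j$.

**The constants.** Throughout, $c=1-1/m$. Let $\varphi_{m,k}=\prod_{i=1}^k(1-c^i)$, which decreases to $\varphi_m$. For $0\le\rho<1$, Euler's identity (Andrews, 1976, Chapter 2) states that
$$A(\rho):=\sum_{k\ge0}\frac{\rho^k}{\varphi_{m,k}}=\prod_{i\ge0}\frac1{1-\rho c^i}.$$
Define
$$\Gamma(m,\alpha)=\inf_{0\le\rho<1/\alpha}\frac1{(1-\alpha\rho)A(\rho)}.$$
For $\alpha=1$ the expression equals $\prod_{i\ge1}(1-\rho c^i)$. Hence $\Gamma(m,1)=\varphi_m$.

Expanding logarithms gives $\ln(1/\varphi_m)=\sum_{k\ge1}c^k/(k(1-c^k))$. Since $1-c^k\ge kc^{k-1}/m$, the $k$-th term is at most $(m-1)/k^2$. For fixed $k$ it is asymptotic to $m/k^2$. Therefore
$$\ln(1/\varphi_m)\le(m-1)\pi^2/6\qquad\text{and}\qquad\ln(1/\varphi_m)=(\pi^2/6+o(1))\,m.\tag{3}$$

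## 3. Mediation with Commitment

We first write lotteries over states as a linear program and prove the inequality that controls its dual. We then derive the guarantee and the matching example. Omitted proofs are in Appendix A.

### 3.1. Structural Results

A *state lottery* $\mu$ draws a state $\theta$ with probability $\mu_\theta$ and posts its CONSTPROD prices. A seller who opts out and posts $x$ faces the total price $x+c\theta$. Let
$$\mathcal X=\{\theta'-c\theta:\theta,\theta'\in\Theta\}\cap(0,\infty).$$
This set is nonempty and has at most $n^2$ elements.

**Claim 3.1.** *A state lottery $\mu$ is an $\alpha$-CCE if and only if*
$$\sum_{\theta\in\Theta}\mu_\theta\bigl(mx\,D(x+c\theta)-\alpha T(\theta)\bigr)\le0\qquad\text{for all }x\in\mathcal X.\tag{4}$$

*Proof.* Condition (2) is the same inequality for all $x\ge0$. A deviation to $x=0$ or to $x>\max\mathcal X$ earns nothing. For any other $x$, let $x'$ be the smallest element of $\mathcal X$ with $x'\ge x$. If buyer $i$ is active at $x+c\theta$, then $b_i/\tau_i-c\theta$ lies in $\mathcal X$ and is at least $x$. She is therefore also active at $x'+c\theta$. Her payment to the deviator, $\min\{x,\,b_ix/(x+c\theta)\}$, is nondecreasing in $x$. So $x'$ earns at least as much as $x$. □

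A *random deviation* is a positive random variable $X$ with finite support. It defines a monotone linear operator on functions $f:(0,\infty)\to\mathbb R$ by
$$(Kf)(W)=\mathbb E\left[\frac{mX}{X+cW}\,f(X+cW)\right].$$
In particular, $(KT)(W)=m\,\mathbb E[XD(X+cW)]$ is $m$ times the deviator's revenue. It is nonincreasing in $W$.

Let $X_1,X_2,\dots$ be independent copies of $X$, and set
$$W_0=W,\qquad W_i=X_i+cW_{i-1},\qquad M_k=\prod_{i=1}^k\frac{mX_i}{W_i}.\tag{5}$$
Then $(K^kf)(W)=\mathbb E[M_kf(W_k)]$. On individual paths $M_k$ can be close to $m^k$. The next lemma shows that its mean stays bounded.

**Lemma 3.2.** *For every random deviation, every $W\ge0$ and every $k\ge0$,*
$$(K^k\mathbf 1)(W)=\mathbb E[M_k]\le1/\varphi_{m,k}\le1/\varphi_m.$$

*Proof.* Let $k\ge1$. As $M_k$ is decreasing in $W$, we may take $W=0$. Conditional on $X_1,\dots,X_k$, let $Z_1,\dots,Z_k$ be independent exponential variables with rates $X_1,\dots,X_k$. We claim that for $i\le k$ and $t\ge0$,
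$$\Pr[Z_1\ge cZ_2,\ \dots,\ Z_{i-1}\ge cZ_i,\ Z_i\ge t\mid X_1,\dots,X_k]=e^{-W_it}\prod_{h=1}^i\frac{X_h}{W_h}.$$
For $i=1$ this holds because $W_1=X_1$. For the inductive step, condition on $Z_i=s$ and use
$$\int_t^\infty X_ie^{-X_is}\,e^{-W_{i-1}cs}\,ds=\frac{X_i}{W_i}e^{-W_it}.$$
Taking $i=k$ and $t=0$ and averaging gives
$$\mathbb E[M_k]=m^k\Pr[Z_i\ge cZ_{i+1}\text{ for all }i<k].\tag{6}$$

Unconditionally, the $Z_i$ are i.i.d. with $\Pr[Z_i>t]=e^{-H(t)}$, where $H(t)=-\ln\mathbb E[e^{-tX}]$. The function $H$ is an increasing bijection of $[0,\infty)$. Hence the variables $E_i=H(Z_i)$ are i.i.d. exponentials of rate $1$.

Jensen's inequality gives $\mathbb E[e^{-ctX}]\le(\mathbb E[e^{-tX}])^c$, that is, $H(ct)\ge cH(t)$. So $Z_i\ge cZ_{i+1}$ implies $E_i\ge cE_{i+1}$, and
$$\mathbb E[M_k]\le m^k\Pr[E_i\ge cE_{i+1}\text{ for all }i<k].$$
By (6), the right side is the value of $M_k$ for the constant deviation $X\equiv1$. In that case $W_i=m(1-c^i)$, so $M_k=1/\varphi_{m,k}$. □

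### 3.2. Revenue Guarantee

**Theorem 3.3.** *Let $\alpha\ge1$. In every market with homogeneous Leontief buyers and positive thresholds, some state lottery is an $\alpha$-CCE with expected revenue at least $\Gamma(m,\alpha)\cdot\mathrm{OPT}$. It is computable in polynomial time. In particular, some CCE earns at least $\varphi_m\cdot\mathrm{OPT}$.*

*Proof.* Maximize $\sum_\theta\mu_\theta T(\theta)$ over probability vectors $\mu$ satisfying (4). This linear program has polynomial size. It is feasible, because the point mass at $\theta^*$ satisfies (4). Let $V>0$ be its value. By duality, there are multipliers $y_x\ge0$ with
$$T(\theta)\le V+\sum_{x\in\mathcal X}y_x\bigl(mxD(x+c\theta)-\alpha T(\theta)\bigr)\qquad\text{for all }\theta\in\Theta.$$
Let $\beta=\sum_xy_x$. If $\beta=0$, then $V\ge\mathrm{OPT}$ and we are done, as $\Gamma(m,\alpha)\le1$. Otherwise let $X$ equal $x$ with probability $y_x/\beta$, and put $\rho=\beta/(1+\alpha\beta)<1/\alpha$. Rearranging gives
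$$T\le(1-\alpha\rho)V+\rho KT\tag{7}$$
at every state.

Inequality (7) extends to all $W>0$. For $W\le\max\Theta$, apply it at $W^+$ and use (1) together with $(KT)(W^+)\le(KT)(W)$. For larger $W$, the left side is zero.

Substituting (7) into itself repeatedly and applying Lemma 3.2, we get, for every $N$,
$$T\le(1-\alpha\rho)V\sum_{k<N}\rho^kK^k\mathbf 1+\rho^NK^NT\le(1-\alpha\rho)A(\rho)\,V+\rho^N\frac{\mathrm{OPT}}{\varphi_m}.$$
Since $\rho<1$, letting $N\to\infty$ gives $\mathrm{OPT}\le(1-\alpha\rho)A(\rho)V$. □

### 3.3. Tight Example

Lemma 3.2 is an equality for $X\equiv1$ and $W=0$. We therefore look for a demand curve that makes (7) an equality for this deviation. The curve turns out to be convex, so the platform gains nothing from splitting the total price unequally.

**Theorem 3.4.** *For every $m\ge2$, $\alpha\ge1$ and $\epsilon>0$, there is an integral market with $m$ sellers in which every $\alpha$-CCE has expected revenue at most $(\Gamma(m,\alpha)+\epsilon)\cdot\mathrm{OPT}$.*

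*Proof.* Fix $0<\rho<1/\alpha$. Let $L_i(W)=m(1-c^i)+c^iW$, so that $L_0(W)=W$ and $L_{i+1}(W)=L_i(1+cW)$. Define
$$F(W)=\sum_{k\ge0}\rho^k\prod_{i=1}^k\frac m{L_i(W)}\quad(W\ge0),\qquad\Delta(W)=\frac{F(W)}W\quad(W>0).$$
The series converges uniformly. So $F$ is continuous, and $1\le F\le F(0)=A(\rho)$. Splitting off the term $k=0$ gives
$$F(W)=1+\rho m\,\Delta(1+cW).\tag{8}$$
Moreover, $\Delta=\sum_k(\rho m)^k\prod_{i=0}^kL_i^{-1}$. Each summand is strictly decreasing and log-convex, hence convex. Thus $\Delta$ is a convex, decreasing bijection of $(0,\infty)$.

*The market.* For an integer $N\ge\Delta(1)$, take $n=N^2$ buyers with budgets $b_i=\Delta^{-1}(i/N)$. Then $D(W)=\min\{n,\lfloor N\Delta(W)\rfloor\}$ for $W>0$. Consequently,
$$T(W)\le NF(W)\ \text{ for }W\ge0,\qquad D(W)\ge N\Delta(W)-1\ \text{ for }W\ge1.\tag{9}$$
Selling to all buyers gives $\mathrm{OPT}\ge nb_n=NF(b_n)$, where $b_n=\Delta^{-1}(N)$.

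*The deviation.* Let $\mathbf q$ be any price vector. The numbers $1+W-q_j$ are at least $1$, and their average is $1+cW$. By (9), convexity and (8),
$$\rho\sum_{j}D(1+W-q_j)\ge\rho m\bigl(N\Delta(1+cW)-1\bigr)\ge N(F(W)-1)-m\ge T(W)-N-m.$$
In an $\alpha$-CCE, summing (2) over the sellers with $x=1$ gives
$$\mathbb E\sum_jD(1+W-q_j)\le\alpha\,\mathbb E[T(W)].$$
Combining the two inequalities yields $(1-\alpha\rho)\,\mathbb E[T(W)]\le N+m$. Hence
$$\frac{\mathbb E[T(W)]}{\mathrm{OPT}}\le\frac{1+m/N}{(1-\alpha\rho)F(b_n)}.$$
As $N\to\infty$, we have $b_n\to0$ and $F(b_n)\to A(\rho)$. Choose $\rho$ so that $1/((1-\alpha\rho)A(\rho))\le\Gamma(m,\alpha)+\epsilon/2$, and then take $N$ large. □

**Implication.** The worst-case guarantee of $\alpha$-CCE is exactly $\Gamma(m,\alpha)$. Setting $\rho=1/(2\alpha)$ and using $A(\rho)\ge e^{\rho m}$ gives $\Gamma(m,\alpha)\le2e^{-m/(2\alpha)}$. A guarantee independent of $m$ therefore requires $\alpha=\Omega(m)$.

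### 3.4. Improving on the Best Equilibrium in Every Draw

The lottery of Theorem 3.3 may sometimes draw a total price above $\theta^*$, which hurts buyers. This can be avoided while keeping the optimal exponent in (3).

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. In every market with homogeneous Leontief buyers and positive thresholds, one can compute in polynomial time a state lottery that is a CCE and whose every draw $\theta$ satisfies*
$$\theta\le\theta^*\qquad\text{and}\qquad T(\theta)\ge\max\Bigl\{T(\theta^*),\ \frac{\varphi_m}{Cm^9}\,\mathrm{OPT}\Bigr\}.$$
*Thus, in every draw, each buyer and each seller is at least as well off as in the best equilibrium.*

The proof needs a version of Lemma 3.2 in which the walk may be stopped adaptively.

**Lemma 3.6.** *There is an absolute constant $C\ge1$ with the following property. Let $X$ be a random deviation and let $0\le\rho<1$. If $f:(0,\infty)\to[0,\infty)$ is bounded and $f\le\max\{1,\rho Kf\}$, then $f\le Cm^9/\varphi_m$.*

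*Proof of Theorem 3.5.* Set $\alpha=1$. Let $r$ be the largest value in $\{T(\theta):\theta\in\Theta\}$ for which some state lottery supported on $\{\theta:T(\theta)\ge r\}$ satisfies (4). We find $r$ and such a lottery by solving at most $n$ linear programs. The point mass at $\theta^*$ shows that $r\ge T(\theta^*)>0$.

For a state $\theta>\theta^*$, the equilibrium condition at $\theta^*$ gives
$$T(\theta^*)/m\ge(\theta-c\theta^*)D(\theta)>T(\theta)/m.$$
So the lottery draws only states $\theta\le\theta^*$.

It remains to bound $r$, and we may assume $r<\mathrm{OPT}$. The set $S=\{\theta\in\Theta:T(\theta)>r\}$ is then nonempty, and no lottery supported on it satisfies (4). By the minimax theorem, some random deviation on $\mathcal X$ has $KT>T$ throughout $S$. As $S$ is finite, $T\le\rho KT$ on $S$ for some $\rho<1$.

If $T(W)>r$, then $W^+\in S$ by (1), and
$$T(W)\le T(W^+)\le\rho(KT)(W^+)\le\rho(KT)(W).$$
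Lemma 3.6 therefore applies to $f=T/r$ and gives $\mathrm{OPT}\le Cm^9r/\varphi_m$. □

### 3.5. Quantity Competition

Pricing perfect complements is formally dual to Cournot's quantity competition (Sonnenschein, 1968). The same constant therefore measures how much profit a mediator can guarantee there.

**Corollary 3.7.** *Consider $m\ge2$ Cournot firms with a common constant marginal cost $\kappa\ge0$. Let the inverse demand $P$ be continuous and nonincreasing, with $P(0)>\kappa$ and $P(Q)\le\kappa$ for some $Q$. Then some CCE earns at least a $\varphi_m$ fraction of the monopoly profit in expectation. No larger constant holds for all such markets.*

## 4. Mediation by Advice

We now show that commitment is essential for a guarantee that is independent of the number of buyers. The proofs are in Appendix B.

### 4.1. Lower Bounds for Correlated Equilibria

**Theorem 4.1.** *Let $m\ge2$.*

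1. *For every $n\ge2$ and $\epsilon>0$, there is a market with $n$ homogeneous Leontief buyers and positive thresholds in which every CE has expected revenue at most $(m^{-(n-1)}+\epsilon)\cdot\mathrm{OPT}$.*
2. *For every $n\ge8$, there is an integral market with $n$ buyers and $\mathrm{OPT}\ge n^{1-1/m}/e$ in which every CE has expected revenue at most $6\ln^2n$ and serves at most $6\ln^2n$ buyers in expectation.*

*Proof Sketch.* In the first market the states are far apart. A seller who is advised to charge a low price can jump far up and capture almost all the revenue of the next state. This eliminates the low states one after another. In the second market demand has elasticity slightly below $m$. A small proportional price increase is then profitable for some seller unless demand is already small. □

### 4.2. Comparison with the Best Equilibrium

Both bounds are essentially met by pure equilibria. For $m=2$, bounds of these orders appear in Babaioff et al. (2017).

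**Claim 4.2.** *The best equilibrium satisfies $T(\theta^*)\ge m^{-(n-1)}\mathrm{OPT}$. In an integral market it also satisfies $T(\theta^*)\ge n^{-(1-1/m)}\mathrm{OPT}$.*

**Implication.** Commitment can also help buyers greatly. In the second market of Theorem 4.1 all budgets are at most $1$, so revenue is at most the number of buyers served. For fixed $m$, the lottery of Theorem 3.5 therefore serves $\Omega(n^{1-1/m})$ buyers in every draw, while any form of advice serves $O(\log^2n)$ in expectation.

## 5. Discussion

For homogeneous Leontief buyers with positive thresholds, the worst-case value of mediation depends on when sellers decide whether to cooperate. If they decide after seeing their recommended prices, correlation adds essentially nothing to the worst-case guarantee of the best pure equilibrium. If they decide beforehand, the guarantee is exactly $\varphi_m$. The positive results require that a seller who opts out cannot react to the draw.

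Two questions remain. The best guarantee that holds in every draw lies between $\Omega(\varphi_m/m^9)$ and $\varphi_m$, and we do not know its exact value. We also do not know whether a guarantee depending only on $m$ holds for heterogeneous buyers, whose demand is not a function of one total price.

## A. Appendix for Section 3

### A.1. Missing Proof of Section 3.4

*Proof of Lemma 3.6.* Put
$$z=1+\frac1m,\qquad\lambda=\frac1{20m^2},\qquad\delta=\frac\lambda m,\qquad Y=mX.$$
Replacing $X$ by $X/s$ and $f(W)$ by $f(sW)$ preserves the hypothesis. We may therefore assume that
$$\Pr[Y>1]\le\delta\le\Pr[Y\ge1].$$

**Step 1: a one-step identity.** For a step from $W$ to $W'=X+cW$, write $y=Y/W$ and
$$g=\frac{mX}{W'}=\frac y{c+y/m}\le m.$$
With $\Phi(W)=W^{1-m}$, we have
$$g\,\Phi(W')=\ell(y)\,\Phi(W),\qquad\text{where }\ \ell(y)=\frac y{(c+y/m)^m}.\tag{10}$$
The derivative of $\ln\ell$ is $c(1-y)/(y(c+y/m))$. So $\ell$ increases up to $\ell(1)=1$ and then decreases.

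On $[2/3,3/2]$ this derivative has absolute value at least $|1-y|/4$, so $\ln\ell(y)\le-(1-y)^2/8$ there. Both $z$ and $1/z$ lie in this interval, at distance at least $2/(3m)$ from $1$. Hence
$$\ell(y)\le e^{-1/(18m^2)}\le1-\lambda\qquad\text{whenever }y\le1/z\text{ or }y\ge z.\tag{11}$$

**Step 2: bounding $f$ on $[1/z,\infty)$.** Let $B=mz^{m-1}$ and $G=\max\{1,B\Phi\}$. We show that $KG\le G$. By (10),
$$g\,G(W')=\max\{g,\ \ell(y)B\Phi(W)\}.$$

- If $W\le z$, then $B\Phi(W)\ge m\ge g$, so $gG(W')\le G(W)$.
- If $W>z$ and $Y\le1$, then $y<1/z$ and $c+y/m\le1$. So $g\le\ell(y)\le1-\lambda$, and $gG(W')\le(1-\lambda)G(W)$.
- If $W>z$ and $Y>1$, then $gG(W')\le mG(W)$. The event $Y>1$ has probability at most $\delta$.

Since $1-\lambda+m\delta=1$, we obtain $KG\le G$ everywhere.

Let $h=\max\{f-G,0\}$, which is bounded. Where $h>0$ we have $f>1$, and so $h\le\rho Kf-\rho KG\le\rho Kh$. Thus $h\le\rho Kh$ everywhere. By Lemma 3.2, $h\le\rho^k\sup h/\varphi_m$ for all $k$, so $h=0$. In particular,
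$$f(W)\le mz^{2(m-1)}\le e^2m\qquad\text{for }W\ge1/z.\tag{12}$$

**Step 3: reducing to walks that stay low.** Let $I=(0,1/z)$, $u=f\cdot\mathbf 1_I$ and $U=\sup u$. By (12) and $g\le m$, on $I$ we have
$$u\le1+Kf\le1+e^2m^2+Ku\le8m^2+Ku.$$
Outside $I$, $u$ vanishes. Start the walk (5) at $W\in I$, and let $\mathcal E$ be the event that $W_0,\dots,W_N$ all lie in $I$. Iterating the last inequality $N$ times and using Lemma 3.2 gives
$$u(W)\le\frac{8m^2N}{\varphi_m}+U\cdot\mathbb E[M_N\mathbf 1_{\mathcal E}].\tag{13}$$

**Step 4: such walks have small weight.** Call step $i$ *large* if $mX_i\ge1$. Each step is large independently with probability $\omega\ge\delta$. Applying Lemma 3.2 to the law of $X$ conditioned on $mX<1$ gives
$$\mathbb E\bigl[M_k\,\mathbf 1\{\text{none of the first }k\text{ steps is large}\}\bigr]\le(1-\omega)^k/\varphi_m.\tag{14}$$
If $\omega=1$, this bound holds trivially.

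Suppose that $\mathcal E$ occurs, that $t\le N$ is the first large step, and that $J$ of the steps $t+1,\dots,N$ are large. Every large step has $y>z$, because it starts in $I$. Also $W_t\ge1/m$ and $W_N<1$. Multiplying (10) over the steps after $t$ and using (11), we get
$$M_N\le M_{t-1}\cdot m\cdot\frac{\Phi(W_t)}{\Phi(W_N)}(1-\lambda)^J\le M_{t-1}\,m^m(1-\lambda)^J.$$
By (14) and the independence of the steps,
$$\mathbb E[M_N\mathbf 1_{\mathcal E}]\le\frac1{\varphi_m}\Bigl((1-\omega)^N+m^m\sum_{t=1}^N\omega(1-\omega)^{t-1}(1-\lambda\omega)^{N-t}\Bigr).$$
We have $1-\omega\le(1-\omega/2)(1-\lambda\omega)$ and $\sum_{t\ge1}\omega(1-\omega/2)^{t-1}=2$. Hence
$$\mathbb E[M_N\mathbf 1_{\mathcal E}]\le\frac{3m^m}{\varphi_m}\,e^{-\lambda\delta(N-1)}.$$

Take $N=1+\lceil(\lambda\delta)^{-1}\ln(6m^m/\varphi_m)\rceil$, so that the right side is at most $1/2$. Since $(\lambda\delta)^{-1}=400m^5$, (3) gives $N=O(m^6\log m)$. Now (13) yields $U\le16m^2N/\varphi_m=O(m^9)/\varphi_m$. Together with (12), this proves the lemma. □

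### A.2. Missing Proof of Section 3.5

*Proof of Corollary 3.7.* Read $q_j$ as the quantity of firm $j$ and $W$ as total output. Let $\bar Q=\min\{Q:P(Q)\le\kappa\}$ and $d=\max\{P-\kappa,0\}$. A firm's profit is at most $q_jd(W)$, with equality when $W\le\bar Q$.

For large $N$, form the integral market with one buyer for each integer $1\le i<Nd(0)$, whose budget is $\max\{W:d(W)\ge i/N\}$. Its demand $D_N$ satisfies $|D_N/N-d|\le1/N$, and its states lie in $[0,\bar Q]$. Theorem 3.3 gives a distribution of $W$ on this interval. Take a weakly convergent subsequence of these distributions. Since $d$ is continuous, the limit satisfies
$$\mathbb E[x\,d(x+cW)]\le\mathbb E[Wd(W)]/m\ \text{ for all }x\ge0,\qquad\mathbb E[Wd(W)]\ge\varphi_m\max_QQd(Q).$$
Splitting $W$ equally among the firms gives the required CCE.

For tightness, take $\kappa=0$ and $P=\max\{\min\{\Delta,N\}-1/N,\,0\}$, with $\Delta$ and $N$ as in Theorem 3.4 for $\alpha=1$. The function $D=NP$ satisfies (9). The proof of that theorem therefore bounds the expected total profit of every CCE by $(1+m/N)/(1-\rho)$. The monopoly profit is at least $(N-1/N)\Delta^{-1}(N)$, which tends to $A(\rho)$. Let $N\to\infty$ and then $\rho\to1$. □

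## B. Appendix for Section 4

### B.1. Missing Proofs of Section 4.1

*Proof of Theorem 4.1, part 1.* Fix $r\in(1/m,1)$ and a large $L\ge2$. Let $b_i=r^{i-1}(1-r)$ for $i<n$ and $b_n=r^{n-1}$, so that $\sum_{i\ge k}b_i=r^{k-1}$. Let $\theta_i=L^{2i}$ and $\tau_i=b_i/\theta_i$. For $1\le W\le\theta_n$ we have $T(W)=r^{k-1}$, where $k$ is the least index with $W\le\theta_k$. Thus $\mathrm{OPT}=1$.

Fix a CE. Let $P_k=\Pr[W\le\theta_k]$ for $k\ge1$, and let $P_0=0$. For $1\le k<n$, consider the following deviation: a seller who is advised to charge at most $\theta_k$ charges $x=L\theta_k$ instead. We bound the sum of the $m$ unilateral gains in three cases.

- **Case $W\le\theta_k$.** Every seller's deviation applies. It leads to a total price in $[1,(L+1)\theta_k]\subseteq[1,\theta_{k+1}]$ and earns her at least $r^kL/(L+1)$. The original total revenue is at most $1$. It is at most $r^{k-1}$ unless $k\ge2$ and $W\le\theta_{k-1}$.
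- **Case $\theta_k<W\le\theta_{k+1}-x$.** A deviator raises her price and loses no buyer, so her gain is nonnegative.
- **Case $W>\theta_{k+1}-x$.** A deviator loses at most her original revenue, which is at most $\theta_k/W\le1/(L^2-L)\le1/L$.

For $L$ large, $mr^kL/(L+1)-r^{k-1}\ge a$ for all $k<n$, where $a=r^n(mr-1)/2>0$. The expected sum of gains is at most zero, so
$$aP_k\le P_{k-1}+m/L.$$
By induction $P_{n-1}=O(1/L)$, with a constant that depends only on $m$, $n$ and $r$. The expected revenue is at most $P_{n-1}+r^{n-1}$. Choose $r$ close to $1/m$, and then $L$ large. □

*Proof of Theorem 4.1, part 2.* Let $\gamma=1/\ln n\le1/2$, $a=m(1-\gamma)$ and $\eta=\gamma/2$. Give buyer $i$ the budget $i^{-1/a}$. Then $D=\lfloor D_0\rfloor$, where $D_0(W)=\min\{n,W^{-a}\}$. Since $1/a\le(1+2\gamma)/m$,
$$\mathrm{OPT}\ge n^{1-1/a}\ge n^{1-1/m}/e.$$

Fix a CE, and define $Z_j=(1+\eta)D(W+\eta q_j)-D(W)$. Raising her price by the factor $1+\eta$ changes seller $j$'s revenue by $q_jZ_j$. She may do this on any measurable set of recommendations. So $\mathbb E[Z_j\mid q_j]\le0$ almost surely on $\{q_j>0\}$.

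Next, $\Pr[q_j=0,\ W<1]=0$. Otherwise seller $j$ would gain by replacing the recommendation $0$ with a small positive price. Hence, almost surely on $\{q_j=0\}$, we have $D(W)\le1$ and $Z_j\le\eta$. It follows that $\mathbb E[Z_j]\le\eta$ for every $j$, and that $W>0$ almost surely.

For $W>0$, Bernoulli's inequality gives
$$D_0(W+\eta q_j)\ge(1+\eta q_j/W)^{-a}D_0(W)\ge(1-a\eta q_j/W)D_0(W).$$
Summing over $j$ and using $D_0-1\le D\le D_0$, we get
$$\frac1m\sum_jZ_j\ge\bigl((1+\eta)(1-(1-\gamma)\eta)-1\bigr)D(W)-(1+\eta)\ge\frac{\gamma^2}4D(W)-(1+\eta).$$
Taking expectations yields $\mathbb E[D(W)]\le4(1+2\eta)/\gamma^2\le6\ln^2n$. Finally $T\le D$, because trade requires $W\le1$. □

### B.2. Missing Proof of Section 4.2

*Proof of Claim 4.2.* The graph-of-deviations of Kulkarni et al. (2026) has an arc $\theta\to\theta'$ between states when $(\theta'-c\theta)D(\theta')>\theta D(\theta)/m$. By their Claim 3.3, the CONSTPROD prices at a sink form an equilibrium.

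Along an arc, $T(\theta')>T(\theta)/m$. The quantity $\Psi(\theta)=\theta^mD(\theta)$ also strictly increases along an arc, because the AM–GM inequality gives $(\theta'/m)^m\ge(\theta'-c\theta)(\theta/m)^{m-1}$.

Start at a state $\theta_0$ with $T(\theta_0)=\mathrm{OPT}$ and follow arcs. No state repeats, so we reach a sink $\theta$ within $n-1$ steps. Thus $T(\theta^*)\ge T(\theta)\ge m^{-(n-1)}\mathrm{OPT}$.

In an integral market, $1\le D\le n$ at every state. Therefore
$$T(\theta^*)^m\ge T(\theta)^m\ge\Psi(\theta)\ge\Psi(\theta_0)\ge\mathrm{OPT}^m/n^{m-1}.\qquad\square$$
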